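# A short proof of perfect nearest neighbor classification based on inter-point distances

Claude

*Autonomous unpublished manuscript*

**Abstract** Dutta and Ghosh (2016) proposed to represent a high-dimensional observation by its distances from the training sample and to use the nearest neighbor classifier on these vectors. Their main theorem states that, for mixture distributions, the misclassification probability of this rule tends to zero as the dimension grows. In this article, we give a short proof that replaces the evaluation of norms by linear lower bounds. For the $l_p$ norms with $p\in(0,1]$, the sum of two co-ordinates is enough. For the $l_2$ norm, one co-ordinate or one weighted sum is enough, and the weights explain the constant in the hypothesis. The argument covers any number of classes and sub-classes. It also gives the companion theorems on average distances and kernels.

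**Keywords** Distance concentration · Energy distance · HDLSS data · Inter-point distances · Misclassification probability

## 1 Introduction

The nearest neighbor (NN) classifier (see, e.g., Cover and Hart 1967) gives a test case the label of the closest training observation. For high dimension, low sample size (HDLSS) data, closeness can be misleading. Hall et al. (2005) showed that scaled pairwise distances concentrate around constants, and the constant between two classes may be smaller than the constant within one of them.

To see this, take the classes $N_d(\mathbf 0,\mathbf I_d)$ and $N_d(\mathbf 0,\frac14\mathbf I_d)$, and define
$$D(\mathbf u,\mathbf v)=\|\mathbf u-\mathbf v\|/\sqrt d .$$
As $d\to\infty$, this distance tends to $\alpha=\sqrt2$ within the first class, to $\beta=1/\sqrt2$ within the second, and to $\tau=\sqrt5/2$ between them. Since $\tau<\alpha$, a test case $\mathbf Z$ from the first class is misclassified with probability tending to one.

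Dutta and Ghosh (2016), henceforth DG, overcame this problem by replacing each observation with the vector of its distances from the training sample. In our example, the transformed test case lies at a limiting distance $\alpha\approx1.41$ from the members of its own class. Now take $\mathbf Y$ and $\mathbf Y'$ from the second class. The co-ordinates belonging to these two observations show that the $l_1$ distance between the transforms of $\mathbf Z$ and $\mathbf Y$ is at least
$$D(\mathbf Z,\mathbf Y)+D(\mathbf Z,\mathbf Y')-D(\mathbf Y,\mathbf Y')\ \xrightarrow{P}\ 2\tau-\beta\approx1.53 .$$
So $\mathbf Z$ is classified correctly, because $2\tau>\alpha+\beta$.

In this article, we show that linear bounds of this kind prove the main result of DG (Theorems 2(a) and 2(b)) in full. We keep their numbering of theorems, and the proofs assume none of their results.

## 2 Classification based on average distances

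Throughout, there are $J\ge2$ classes, all observations are independent, and the sample sizes stay fixed as $d\to\infty$. Each class has at least two training observations. The assumptions of DG, adapted from Hall et al. (2005), are as follows.

**(A1)** *The component variables have uniformly bounded fourth moments in every class.*

**(A2)** *If class $a$ has mean $\boldsymbol\mu_a$ and dispersion matrix $\boldsymbol\Sigma_a$, then $\operatorname{trace}(\boldsymbol\Sigma_a)/d\to\sigma_a^2>0$, and $\|\boldsymbol\mu_a-\boldsymbol\mu_b\|^2/d\to\nu_{ab}^2$ for $a\ne b$.*

**(A3)** *After a permutation of the components common to all classes, any two independent observations $\mathbf U,\mathbf V$ (from the same class or different classes) satisfy*
$$\sup_{|q-q'|>r}\left|\operatorname{Corr}\{(U_q-V_q)^2,(U_{q'}-V_{q'})^2\}\right|\le\rho(r),\qquad \rho(r)\to0\ \text{ as } r\to\infty .$$

We call $a$ and $b$ *separated* if $\sigma_a^2\ne\sigma_b^2$ or $\nu_{ab}^2>0$.

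Let $\mathbf u^*\in\mathbb R^J$ list the average $D$-distances of $\mathbf u$ from the training observations of each class. A training observation is left out of its own average. The NN classifier based on the Euclidean distance between these vectors is called NN-TRAD.

**Theorem 1** *If (A1)–(A3) hold and every two classes are separated, the misclassification probability of NN-TRAD tends to $0$ as $d\to\infty$.*

All proofs are collected in the Appendix.

## 3 Classification based on inter-point distances

When the classes are mixtures, averaging can erase the differences between them. The second transformation of DG keeps one co-ordinate for each member of the training sample $\mathcal T$:
$$\mathbf u^{**}=\big(D(\mathbf u,\mathbf W)\big)_{\mathbf W\in\mathcal T}.$$
The NN classifier on these vectors is called NN-TRIPD. It is studied under the following assumption.

**(A4)** *Each class is a mixture of finitely many sub-classes, and sub-class $a$ has $n_a\ge2$ training observations. Assumptions (A1)–(A3) hold with sub-classes in place of classes, except that $\nu_{ab}^2$ need exist only when $a$ and $b$ belong to different classes.*

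Here $\sigma_a^2$ is normalized as in (A2) and in the proofs of DG; their printed (A4) has a stray factor of 2. The setting of Sect. 2 is the case of one sub-class per class.

**Theorem 2(a)** *Assume (A4). For any sub-classes $a,b$ of different classes, with $m=n_a+n_b$, suppose that*
$$\nu_{ab}^2>|\sigma_a^2-\sigma_b^2|\quad\text{or}\quad \nu_{ab}^2\le|\sigma_a^2-\sigma_b^2|-\frac{8(m-1)}{m^2}\max\{\sigma_a^2,\sigma_b^2\}. \tag{1}$$
*Then the misclassification probability of NN-TRIPD with the $l_2$ norm tends to $0$ as $d\to\infty$.*

In the second alternative, DG also require $\nu_{ab}^2>0$ and strict inequality, so our statement contains theirs. For $p\le1$, separation alone suffices.

**Theorem 2(b)** *Assume (A4), and suppose that any two sub-classes of different classes are separated. Then, for every $p\in(0,1]$, the misclassification probability of NN-TRIPD with the $l_p$ norm tends to $0$ as $d\to\infty$.*

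## 4 Some discussions on earlier proofs

The only earlier proof of Theorem 2 known to us is that of DG. It is written for two classes with two sub-classes each. It tabulates the limiting transformed vectors and expands powers of the distances between them. For $l_2$, it then compares absolute differences of square roots and solves a quadratic inequality. For $p\le1$, it combines three groups of co-ordinates by subadditivity and examines when equality can occur.

We retain two observations from that proof. The distance from the test case to its own sub-class tends to $\sqrt2\sigma_a$, and co-ordinates outside the two competing sub-classes may be discarded. We replace the remaining calculations by inner products with three fixed vectors, padded with zeros:
$$(1,1)\ \text{ for } p\le1,\qquad\quad (1)\ \text{ or }\ \Big(1-\frac2m,\frac2m,\dots,\frac2m\Big)\in\mathbb R^m\ \text{ for } p=2 .$$
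No distance to a competing class has to be evaluated, and there is no quadratic inequality or equality case to analyze. The last vector also explains (1): the constant $8(m-1)/m^2$ is twice the squared length of its last $m-1$ entries. Further, we do not need the limiting distances between distinct sub-classes of one class, which appear in the table of DG.

The inequality $2\tau>\alpha+\beta$ (Lemma 2) is known. It is a limiting form of the positivity of the energy distance (see, e.g., Baringhaus and Franz 2004). A version of it occurs in one case of the $l_2$ proof of DG, as their Eq. (12). Roy et al. (2022) measure class separation by the corresponding gap, and Ghosh et al. (2024) use the inequality for a scale-adjusted NN classifier. Lemma 1 is the standard variance argument for distance concentration. Our contribution is the linear deduction of Theorem 2 from these two facts.

Short proofs are available for related methods that omit the distance of an observation from itself (Terada 2013; Pal et al. 2016; Sarkar and Ghosh 2020; Roy et al. 2022). For one such method, Ghosh et al. (2026) noted that two reference observations per class preserve separation. In these methods, the within-class dissimilarity tends to zero, so any positive between-class limit suffices. For NN-TRIPD, the between-class limit must exceed $\sqrt2\sigma_a$, so those arguments do not give Theorem 2.

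## 5 Kernelized classifiers

Let $K(\mathbf u,\mathbf v)=g(\gamma^{1/2}\|\mathbf u-\mathbf v\|)$ be a reproducing kernel with feature map $\Phi$. The kernelized classifiers use $\tilde D(\mathbf u,\mathbf v)=\|\Phi(\mathbf u)-\Phi(\mathbf v)\|$ in place of $D$. When $\gamma d\to\lambda>0$, define
$$\tilde\sigma_a^2=g(0)-g(\sigma_a\sqrt{2\lambda}),$$
$$\tilde\nu_{ab}^2=g(\sigma_a\sqrt{2\lambda})+g(\sigma_b\sqrt{2\lambda})-2g\Big(\sqrt{\lambda(\sigma_a^2+\sigma_b^2+\nu_{ab}^2)}\Big).$$

**Theorem 3** *Let $g:[0,\infty)\to(0,\infty)$ be continuous and strictly decreasing, and let $\gamma d\to\lambda>0$. As $d\to\infty$, the misclassification probability tends to $0$ for*

*(a) kernelized NN-TRAD, under the hypotheses of Theorem 1;*

*(b) kernelized NN-TRIPD with the $l_2$ norm, under (A4) and condition (1) for $\tilde\sigma_a^2,\tilde\sigma_b^2,\tilde\nu_{ab}^2$;*

*(c) kernelized NN-TRIPD with the $l_p$ norm, $p\in(0,1]$, under the hypotheses of Theorem 2(b).*

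DG call $g$ monotonically decreasing and use this in the strict sense in their proof. A constant $g$ would make all distances zero.

## 6 Concluding remarks

All three theorems follow from distance concentration and the inequality $2\tau>\alpha+\beta$. The proofs show that, with probability tending to one, every training observation from the sub-class of the test case is closer to it, after transformation, than every observation from another class. Hence the theorems also hold for the $k$ nearest neighbor rule with $k\le\min_a n_a$.

## Appendix: Proofs and mathematical details

Fix sub-classes $a$ and $b$ of different classes, and write
$$\alpha=\sqrt2\,\sigma_a,\qquad \beta=\sqrt2\,\sigma_b,\qquad \tau=\sqrt{\sigma_a^2+\sigma_b^2+\nu_{ab}^2}.$$
Limits of random quantities are in probability, as $d\to\infty$.

**Lemma 1** *Under (A4), the following hold for independent observations.*

*(i) The distance $D$ tends to $\alpha$ within $a$, to $\beta$ within $b$, and to $\tau$ between $a$ and $b$.*

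*(ii) If $\mathbf U,\mathbf U'$ come from one sub-class and $\mathbf V$ from any sub-class, then $D(\mathbf U,\mathbf V)-D(\mathbf U',\mathbf V)\to0$.*

*Proof of Lemma 1* List the $d$ variables $(U_q-V_q)^2$ in the order given by (A3). By (A1) and (A3), two of them that are $h\ge0$ places apart have covariance at most $\kappa_h$, for a sequence $0\le\kappa_h\to0$ that does not depend on $d$. Therefore
$$\operatorname{Var}\{D^2(\mathbf U,\mathbf V)\}\le\frac2d\sum_{h=0}^{d-1}\kappa_h\to0,$$
and $D^2-E(D^2)\to0$ by Chebyshev's inequality. For observations from sub-classes $s$ and $t$, possibly equal,
$$E(D^2)=\{\operatorname{trace}(\boldsymbol\Sigma_s)+\operatorname{trace}(\boldsymbol\Sigma_t)+\|\boldsymbol\mu_s-\boldsymbol\mu_t\|^2\}/d,$$
which gives (i). Part (ii) follows because the two squared distances have the same mean, and $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$. □

**Lemma 2** *If $a$ and $b$ are separated, then $\tau-\beta>\alpha-\tau$.*

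*Proof of Lemma 2* We have $(2\tau)^2-(\alpha+\beta)^2=(\alpha-\beta)^2+4\nu_{ab}^2>0$. □

In the proofs below, $\mathbf Z$ is a test case from $a$, and $\mathbf X$ and $\mathbf Y$ are training observations from $a$ and $b$, respectively. There are finitely many choices of $a,b,\mathbf X,\mathbf Y$. By the union bound, it suffices to show that, after transformation, $\mathbf Z$ is strictly closer to $\mathbf X$ than to $\mathbf Y$ with probability tending to one. Either alternative in (1) implies separation, so Lemma 2 applies in Theorem 2(a) as well.

*Proof of Theorem 1* By Lemma 1(i), $\mathbf Z^*-\mathbf X^*\to\mathbf 0$. Co-ordinates $a$ and $b$ of $\mathbf Z^*-\mathbf Y^*$ tend to $\alpha-\tau$ and $\tau-\beta$. By Lemma 2, these are not both zero. □

*Proof of Theorem 2* The co-ordinate of $\mathbf Z^{**}-\mathbf X^{**}$ at $\mathbf X$ is $D(\mathbf Z,\mathbf X)\to\alpha$, and all the others tend to $0$ by Lemma 1(ii). Thus $\|\mathbf Z^{**}-\mathbf X^{**}\|_p\to\alpha$ for every $p>0$.

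It remains to bound the norm of $\boldsymbol\Delta=\mathbf Z^{**}-\mathbf Y^{**}$ from below by a quantity whose limit exceeds $\alpha$. By Lemma 1(i),
$$\Delta_{\mathbf W}\to\begin{cases}\tau&\text{for }\mathbf W=\mathbf Y,\\ \tau-\beta&\text{for the other }\mathbf W\text{ from }b,\\ \alpha-\tau&\text{for }\mathbf W\text{ from }a.\end{cases}\tag{2}$$

**(a)** If $\tau>\alpha$, use $\|\boldsymbol\Delta\|_2\ge\Delta_{\mathbf Y}$. Otherwise $\nu_{ab}^2\le\sigma_a^2-\sigma_b^2$, so $\sigma_a\ge\sigma_b$ and the second alternative in (1) holds. Putting $c=1-2/m>0$, this alternative reads
$$\tau^2\le\{1-4(m-1)/m^2\}\,\alpha^2=c^2\alpha^2 .$$
Let $\mathbf w$ have entry $c$ at $\mathbf Y$, entry $2/m$ at the other $m-1$ members of $a$ and $b$, and $0$ elsewhere. It is a unit vector, so $\|\boldsymbol\Delta\|_2\ge\mathbf w^T\boldsymbol\Delta$. By (2), Lemma 2 and $n_b\ge2$, the limit of $\mathbf w^T\boldsymbol\Delta$ strictly exceeds
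$$c\tau+\frac{2(m-1)}{m}(\alpha-\tau)=\alpha+(c\alpha-\tau)\ge\alpha .$$

**(b)** Take a second training observation $\mathbf Y'$ from $b$. For $p\in(0,1]$, (2) and Lemma 2 give
$$\|\boldsymbol\Delta\|_p\ge\|\boldsymbol\Delta\|_1\ge\Delta_{\mathbf Y}+\Delta_{\mathbf Y'}\to\tau+(\tau-\beta)>\alpha .\qquad\square$$

*Proof of Theorem 3* We check that the two lemmas carry over to $\tilde D$. We have $\tilde D=\varphi(\sqrt{\gamma d}\,D)$ with $\varphi(t)=\{2g(0)-2g(t)\}^{1/2}$. The function $\varphi$ is continuous, monotone and bounded, hence uniformly continuous. Since $\gamma d\to\lambda$, both parts of Lemma 1 hold for $\tilde D$, with $\tilde\sigma_a^2,\tilde\sigma_b^2>0$ and $\tilde\nu_{ab}^2$ in place of the original constants.

Next, take independent $\mathbf X,\mathbf X'$ from $a$ and $\mathbf Y,\mathbf Y'$ from $b$. The usual expansion of the distance between kernel means (see, e.g., Gretton et al. 2012) and bounded convergence give
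$$0\le\|E\Phi(\mathbf X)-E\Phi(\mathbf Y)\|^2=E\{K(\mathbf X,\mathbf X')+K(\mathbf Y,\mathbf Y')-2K(\mathbf X,\mathbf Y)\}\to\tilde\nu_{ab}^2 .$$
So $\tilde\nu_{ab}^2\ge0$, and Lemma 2 holds for the new constants.

Finally, separation is preserved because $g$ is strictly decreasing. If $\sigma_a\ne\sigma_b$, then $\tilde\sigma_a\ne\tilde\sigma_b$. If $\sigma_a=\sigma_b$ and $\nu_{ab}^2>0$, then $\tilde\nu_{ab}^2>0$. As $\tilde D(\mathbf u,\mathbf u)=0$, the proofs of Theorems 1 and 2 now apply without change. □
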